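\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of Game-Theoretic Time Coordination of UAV Systems with Distance-Dependent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unmanned Aerial Vehicles (UAVs) can be kept on a common schedule by a discounted game played on their virtual times. Aramyan et al.\ analyzed this game for perfect links, and conjectured that in its nonconvex extensions Nash equilibria still exist and all converge exponentially. We study the extension in which each coordination penalty is weighted by a distance-dependent link quality that stays in $[1-\eps,1]$. For an even number of UAVs, and pace, coordination and effort weights with $w_1^2\geq 2w_2w_3$, we find the critical value of $\eps$ in closed form. Below it, every open-loop equilibrium of every mission synchronizes exponentially. This holds for all initial delays in the unconstrained game, and for small delays under common speed and acceleration limits. Above it, for any prescribed delay, some mission has an equilibrium that keeps this delay forever. For all other fleet sizes and positive weights, we determine the critical value up to a factor independent of the discount rate $\alpha$. It decays as $\alpha^{-4}$. Under the speed and acceleration limits, two further failures occur for every $\eps>0$. Two UAVs with a delay of order $1/\eps$ can have a unique equilibrium, in which the delay never decreases. If the penalty is normalized by the weighted degree, three or more UAVs can have no pure open-loop equilibrium at all.
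\end{abstract}

\section{Introduction}

Fleets of Unmanned Aerial Vehicles (UAVs) that inspect a site, track a target or land in sequence have to keep to a common schedule. The cooperative path-following framework \cite{Kaminer} turns this requirement into a scalar consensus problem. Each UAV flies a preplanned path, and only its progress along the path, called its virtual time, is adjusted in flight. Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan \cite{Source} proposed to choose the virtual times as a Nash equilibrium of an infinite-horizon game. In this game a UAV pays for leaving its nominal pace, for disagreeing with the others and for accelerating, with weights $w_1,w_2,w_3$ and discount rate $\alpha$.

The analysis in \cite{Source} assumes a perfect link between every two UAVs. It solves the unconstrained game explicitly, shows exponential convergence, and meets the speed and acceleration limits by taking $\alpha$ large. The algorithm in \cite{Source}, however, multiplies each coordination penalty by a link quality that falls with distance. In their conclusion, the authors note that realistic extensions of the game have nonconvex costs. They expect equilibria to continue to exist, and they conjecture that all equilibria converge exponentially. They do not write down such an extension. We study the one obtained by putting their link function into their continuous-time cost, and ask how far the assumption of perfect links can be relaxed.

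We say that a mission has \emph{fading at most $\eps$} if no link quality can drop below $1-\eps$, whatever the UAVs do. The network is then complete at all times, so connectivity is not an issue. The difficulty is strategic. A UAV that starts to catch up may move closer to the others, improve its links, and be charged more for the error that remains. Our results, summarized in Table~\ref{tab}, measure this effect. All of them concern pure open-loop equilibria, positive weights and, in the constrained game, limits common to all UAVs.

\begin{enumerate}
\item \emph{The tolerable fading.} Let the number $N$ of UAVs be even and let $w_1^2\geq 2w_2w_3$. Then the explicit number $\eps^*$ in \eqref{eq-star} is the exact threshold (Corollary~\ref{cor}). If $\eps<\eps^*$, all equilibria converge exponentially, globally in the unconstrained game and locally in the constrained game, with constants independent of the mission. If $\eps>\eps^*$, an arbitrarily small delay can persist forever in equilibrium, for suitable circular paths and a suitable link function. For other $N$ and other weights, our two bounds differ by a factor bounded independently of $\alpha$. Since $\eps^*\sim w_2/(2w_3\alpha^4)$, the large discount rates used in \cite{Source} leave very little tolerance.

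\item \emph{Large delays.} In the constrained game no positive fading is safe for all delays. For every link function and every $\eps>0$, two UAVs on one circle, with a suitable delay of order $1/\eps$, have exactly one equilibrium, and it never reduces the delay (Theorem~\ref{thm-lock}). Conversely, for small $\eps$, every equilibrium brings any delay below a small multiple of $1/\eps$ down to a constant (Theorem~\ref{thm-large}).

\item \emph{Existence.} Equilibria always exist when the coordination penalty is divided by $N$, as in the first two items. The cost in \cite{Source} divides it by the number of neighbors. If neighbors are counted with their link qualities, then for every $N\geq3$, every link function and every $\eps>0$, some constrained game has no equilibrium (Theorem~\ref{thm-none}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Guarantees and counterexamples for missions with fading at most $\eps$.}
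\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Property} & \textbf{Guaranteed} & \textbf{Can fail}\\
\midrule
Convergence (unconstrained, or small delays); $N$ even, $w_1^2\geq2w_2w_3$ & $\eps<\eps^*$ & $\eps>\eps^*$\\
Reduction of a delay $D$ to a constant (constrained) & $\eps(1+D)$ small & $\eps D$ large ($N=2$)\\
Existence under degree normalization (constrained) & $N=2$ & $N\geq3$, any $\eps>0$\\
\bottomrule
\end{tabular}
\end{table}

The closest later work is \cite{DMPC}. It proves exponential stability of the model predictive control (MPC) scheme of \cite{Source} for prediction horizon one, small time steps and a fixed connected network. There the links do not depend on the decisions. Sufficient conditions for the stability of discounted optimal control are given in \cite{GGT,PBND}, and robustness to model mismatch is treated in \cite{MWPNG}. These works concern a single decision maker. Small-gain conditions for the stability of equilibria in dynamic games appear in \cite{KJA}, and a phase transition in a mean-field synchronization game is studied in \cite{HS}. Static opinion games in which the neighbors depend on the expressed opinions were studied in \cite{BGM}, and they may lack pure equilibria. To the best of our knowledge, neither a threshold nor a counterexample was known for the virtual-time game with distance-dependent links.

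Several of our tools are classical. Existence follows from a potential function \cite{MS}. We compare the nonconvex cost with a quadratic one, in the spirit of the quasi-minima of \cite{GG}. We then use a small-gain estimate \cite{Zames} and Datko's passage from integral bounds to exponential decay \cite{Datko}. Each step is proved here in the form in which it is used.

Section~\ref{sec-prelim} defines the games. Section~\ref{sec-main} gives the positive results, and Section~\ref{sec-ex} constructs the missions that limit them. Section~\ref{sec-concl} lists what remains open. Two longer proofs are in the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Paths and Links}

Consider $N\geq2$ UAVs. A \emph{link function} is a nonincreasing $C^2$ function $\phi:[0,\infty)\to[0,1]$ that equals $1$ exactly on $[0,p_1]$ and vanishes on $[p_2,\infty)$, where $0<p_1<p_2$. Such functions belong to the class used in \cite[Sec.~III-B]{Source}. A \emph{mission} consists of a link function and $C^2$ desired trajectories $x_{d,i}:\Rr\to\Rr^3$. When the virtual times are $\gamma_1,\dots,\gamma_N$, the quality of the link between UAVs $i$ and $j$ is
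\[
a_{ij}=\phi\big(|x_{d,i}(\gamma_i)-x_{d,j}(\gamma_j)|\big).
\]
In particular, $a_{ii}=1$.

\begin{definition}
A mission has \emph{fading at most $\eps$}, where $0\leq\eps<1$, if $a_{ij}\geq1-\eps$ for all $i,j$ and all values of the virtual times.
\end{definition}

\subsection{Time Coordination}

We work with the offsets $y_i(t)=\gamma_i(t)-t$. For $y\in\Rr^N$, let $\bar y$ be the mean of its entries and let $\tilde y=y-\bar y\mathbf 1$. Then
\begin{equation}\label{eq-var}
\frac1N\sum_{i,j}(y_i-y_j)^2=2|\tilde y|^2 .
\end{equation}
The \emph{delay} and the \emph{coordination state} of the fleet are
\[
\Delta(t)=\max_{i,j}|y_i(t)-y_j(t)|,\qquad \xi(t)=(\tilde y(t),\dot y(t)).
\]
The fleet synchronizes at the nominal pace if $\xi(t)\to0$.

\subsection{Problem Formulation}

The following assumption is in force throughout.

\begin{hyp}
Path following is ideal. The UAVs share the weights $w_1,w_2,w_3>0$, the discount rate $\alpha>0$, and the limits $V_1>1$ and $V_2>0$ on $\dot\gamma_i$ and $|\ddot\gamma_i|$.
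\end{hyp}

We divide all costs by $w_3$ and put
\[
b=\frac{w_1}{w_3},\qquad c=\frac{w_2}{w_3},\qquad c'=\frac{N-1}{N}\,c,\qquad v_0=\min\{1,V_1-1,V_2\}.
\]
For scalar or vector functions on $[s,\infty)$, write
\[
\langle f,g\rangle_s=\int_s^\infty e^{-\alpha(t-s)}f\cdot g\dt,\qquad
\|g\|_s^2=\langle g,g\rangle_s,\qquad
K_s(g)=\|\ddot g\|_s^2+b\|\dot g\|_s^2 .
\]
Young's convolution inequality gives the Hardy inequality
\begin{equation}\label{eq-hardy}
\|g\|_s\leq \frac2\alpha\|\dot g\|_s+\frac{|g(s)|}{\sqrt\alpha}.
\end{equation}
Let $H_s$ be the Hilbert space of $g\in H^2_{loc}([s,\infty))$ with $\|g\|_s^2+K_s(g)<\infty$. Given initial virtual times $\gamma_i^0\geq0$, an \emph{unconstrained strategy} of UAV $i$ is a function $y_i\in H_0$ with $y_i(0)=\gamma_i^0$ and $\dot y_i(0)=0$. A \emph{constrained strategy} also satisfies
\begin{equation}\label{eq-limits}
-1\leq\dot y_i\leq V_1-1,\qquad |\ddot y_i|\leq V_2\quad\text{a.e.}
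\end{equation}
These are the admissible sets of \cite{Source}, written for the offsets.

\begin{problem}\label{prob-1}
Each UAV minimizes, over its own strategies,
\begin{equation}\label{eq-cost}
J_i(y)=K_0(y_i)+\int_0^\infty e^{-\alpha t}\frac{c}{N_i}\sum_{j=1}^N a_{ij}\,(y_i-y_j)^2\dt ,
\end{equation}
where $N_i=N$ and $a_{ij}$ is evaluated at the virtual times $t+y_i(t)$ and $t+y_j(t)$.
\end{problem}

\begin{problem}\label{prob-2}
Each UAV minimizes \eqref{eq-cost} with the weighted degree $N_i=\sum_{j=1}^N a_{ij}$.
\end{problem}

Each problem has a constrained and an unconstrained version. For $\eps=0$, both problems reduce to the game analyzed in \cite{Source}.

\begin{definition}
A strategy profile $y$ is a \emph{(Nash) equilibrium} if $J_i(y)\leq J_i(z,y_{-i})$ for every $i$ and every strategy $z$ of UAV $i$.
\end{definition}

\section{Main Approach}\label{sec-main}

\subsection{Existence of Solution}

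\begin{proposition}\label{prop-exist}
For every mission and all initial virtual times, both versions of Problem~\ref{prob-1} have an equilibrium. The same holds for Problem~\ref{prob-2} when $N=2$.
\end{proposition}

\begin{proof}
For Problem~\ref{prob-1}, let
\[
\Phi(y)=K_0(y)+\frac cN\sum_{i<j}\int_0^\infty e^{-\alpha t}a_{ij}(y_i-y_j)^2\dt .
\]
The difference $\Phi-J_i$ does not depend on $y_i$, so a minimizer of $\Phi$ is an equilibrium. By \eqref{eq-hardy}, a minimizing sequence is bounded in $H_0^N$. A subsequence converges weakly and locally uniformly. The strategy sets are closed and convex, so the limit is a strategy profile. It is a minimizer by the weak lower semicontinuity of $K_0$ and Fatou's lemma. For Problem~\ref{prob-2} with $N=2$, replace $a_{12}$ by $2a_{12}/(1+a_{12})$.
\end{proof}

\subsection{Exponential Stability}

Let $k_1,k_2>0$ and $A$ be determined by
\begin{equation}\label{eq-k}
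k_2(k_2+\alpha)=b+2k_1,\qquad k_1A=c',\qquad A=\alpha^2+\alpha k_2+k_1 .
\end{equation}
The first equation makes $k_2$ an increasing function of $k_1$, and the second then has exactly one solution. Put $P(\lambda)=\lambda^2+k_2\lambda+k_1$ and $Pg=\ddot g+k_2\dot g+k_1g$. The polynomial $P$ is Hurwitz, and $P(\alpha)=A$. Expanding and using \eqref{eq-k} gives the identities
\begin{align}
P(\lambda)P(\alpha-\lambda)&=q(\lambda)+c', & q&=\zeta^2+b\zeta,\quad \zeta=\lambda(\alpha-\lambda),\label{eq-factor}\\
(Pg)^2&=\ddot g^2+b\dot g^2+c'g^2+\dot Q-\alpha Q, & Q&=k_2\dot g^2+2k_1g\dot g+k_1(k_2+\alpha)g^2 .\label{eq-square}
\end{align}
By \eqref{eq-factor}, $A$ is the product of the two roots of $q+c'$ with positive real part. Our threshold is
\begin{equation}\label{eq-star}
\eps^*=\frac{c}{2A^2},\qquad
A=\frac14\prod_{\pm}\Big(\alpha+\sqrt{\alpha^2+2b\pm2\sqrt{b^2-4c'}}\Big),
\end{equation}
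with principal square roots. From \eqref{eq-k} we also get
\begin{equation}\label{eq-A}
A^2=c'+A(\alpha^2+\alpha k_2)>c'\geq \frac c2,\qquad\text{so that}\qquad \eps^*<\frac{N}{2(N-1)}\leq 1 .
\end{equation}
Finally, define
\[
M(\lambda)=\frac{q(\lambda)+c}{P(\alpha-\lambda)},\qquad
\rho=\inf_{\omega\in\Rr}\frac{|M(\ii\omega)|^2}{M(0)^2}\leq1 .
\]
Note that $M(0)^2=2c\eps^*$.

\begin{lemma}\label{lem-rho}
We have $\rho\geq\min\{1,w_1^2/(2w_2w_3)\}$. Also, $\rho=1$ whenever
\begin{equation}\label{eq-nr}
A^2\big(2bc+\alpha^2(b^2-2c)\big)\geq c^2(b+2\alpha^2+\alpha k_2).
\end{equation}
Moreover, $|M|^2\geq2c\rho\eps^*$ on the strip $\Sigma=\{0\leq\operatorname{Re}\lambda\leq\alpha/2\}$.
\end{lemma}

The proof is in the Appendix.

We use only one property of equilibria. Let $y$ be an equilibrium of Problem~\ref{prob-1} for a mission with fading at most $\eps$. Call $z\in H_s$ a \emph{continuation} of $y_i$ at time $s$ if $z(s)=y_i(s)$ and $\dot z(s)=\dot y_i(s)$. In the constrained version, $z$ must also satisfy \eqref{eq-limits}. UAV $i$ gains nothing by switching to $z$ at time $s$. Its link qualities are at least $1-\eps$ without the switch and at most $1$ with it. Therefore
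\begin{equation}\label{eq-quasi}
K_s(y_i)+(1-\eps)\frac cN\sum_{j\neq i}\|y_i-y_j\|_s^2\leq K_s(z)+\frac cN\sum_{j\neq i}\|z-y_j\|_s^2 .
\end{equation}

\begin{definition}
A \emph{quasi-equilibrium} is a profile $y\in H_0^N$, with arbitrary initial data, that satisfies \eqref{eq-quasi} for all $i$, all $s\geq0$ and all continuations $z$. In the constrained version, each $y_i$ must satisfy \eqref{eq-limits}.
\end{definition}

This notion does not refer to a mission. It is preserved by forward time shifts and by adding the same constant to all $y_i$.

\begin{proposition}\label{prop-decay}
Let $\eps<\rho\eps^*$. There are $C$ and $\sigma\in(0,\alpha/2)$, depending only on $N,\alpha,b,c,V_1,V_2,\eps$, with the following properties.
\begin{enumerate}
\item[(a)] Every quasi-equilibrium, constrained or not, satisfies
\[
K_0(y)+\|\tilde y\|_0^2\leq C|\xi(0)|^2,\qquad |\xi(t)|\leq Ce^{(\alpha/2-\sigma)t}|\xi(0)|.
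\]
\item[(b)] Every unconstrained quasi-equilibrium satisfies $|\xi(t)|\leq Ce^{-\sigma t}|\xi(0)|$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. For (a), each UAV is compared with a continuation that roughly follows the mean of the others. For (b), it is compared with its best response under perfect links. This bounds $M(\mathrm d/\mathrm dt)\tilde y$ by $\sqrt{2c\eps}$ times $\tilde y$ in a family of weighted norms. The lower bound on $|M|$ in the whole strip $\Sigma$ then lets us remove the exponential weight in finitely many steps.

\begin{theorem}\label{thm-stable}
Let $\eps<\rho\eps^*$. There are $C,\sigma,\delta>0$, independent of the mission, such that for every mission with fading at most $\eps$ the bound
\begin{equation}\label{eq-conv}
\Delta(t)+\max_i|\dot\gamma_i(t)-1|\leq Ce^{-\sigma t}\Delta(0),\qquad t\geq0,
\end{equation}
holds for every unconstrained equilibrium of Problem~\ref{prob-1}, and for every constrained equilibrium of Problem~\ref{prob-1} with $\Delta(0)\leq\delta$.
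\end{theorem}

\begin{proof}
Since $|\xi(0)|\leq\sqrt N\Delta(0)$, the unconstrained case is Proposition~\ref{prop-decay}(b).

With the constants of that proposition, choose $t_1$ such that $Ce^{-\sigma t_1}<1/2$. We claim that $|\xi(t_1)|\leq|\xi(0)|/2$ for all constrained quasi-equilibria with $|\xi(0)|$ small enough. Iterating the claim, and using Proposition~\ref{prop-decay}(a) between multiples of $t_1$, gives \eqref{eq-conv} with new constants.

Suppose that the claim fails along a sequence $y^n$ with $\delta_n=|\xi^n(0)|\to0$. By Proposition~\ref{prop-decay}(a), $\delta_n>0$. We may assume $\bar y^n(0)=0$. Put $u^n=y^n/\delta_n$. By Proposition~\ref{prop-decay}(a) and \eqref{eq-hardy}, $u^n$ is bounded in $H_0^N$, and $|u^n(t)|\leq C'e^{(\alpha/2-\sigma)t}$. A subsequence converges to some $u$ weakly in $H_0^N$ and locally in $C^1$. By dominated convergence, $\|u^n-u\|_s\to0$ for every $s$.

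Fix $i$ and $s$. Let $z$ be an unconstrained continuation of $u_i$ at $s$ such that $\ddot z$ is bounded and compactly supported. Add an affine function to $z$ to obtain a continuation $z^n$ of $u^n_i$. The coefficients of this affine function tend to zero. The first two derivatives of $z^n$ are uniformly bounded, so $\delta_nz^n$ satisfies \eqref{eq-limits} for large $n$. Hence \eqref{eq-quasi} holds for $u^n$ and $z^n$. Its right side converges and its left side is weakly lower semicontinuous, so it holds for $u$ and $z$.

By \eqref{eq-hardy}, such $z$ are dense among all continuations. Thus $u$ is an unconstrained quasi-equilibrium. Its coordination state has norm $1$ at time $0$ and norm at least $1/2$ at time $t_1$. This contradicts Proposition~\ref{prop-decay}(b).
\end{proof}

\subsection{Large Delays under Constraints}

\begin{theorem}\label{thm-large}
There is $R$, depending only on $N,\alpha,b,c,V_1,V_2$, with the following property. If a mission has fading at most $\eps$ and $\eps(1+\Delta(0))\leq1/R$, then every constrained equilibrium of Problem~\ref{prob-1} satisfies $\Delta(t)\leq R$ for all $t\geq R\Delta(0)$.
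\end{theorem}

\begin{proof}
Constants in this proof do not depend on $\eps$. Fix $i$ and $s$, and put $\kappa=V_2/V_1$ and $\varsigma=\operatorname{sign}\tilde y_i(s)$. Let $z$ be the continuation that solves $\dot z+\ddot z/\kappa=-v_0\varsigma$. Its velocity moves monotonically from $\dot y_i(s)$ toward $-v_0\varsigma$, and $|\ddot z|\leq\kappa V_1$. So $z$ satisfies \eqref{eq-limits}.

Put $h=y_i-z$. We have $K_s(z)\leq C$ and $\|y_i-y_j\|_s^2\leq C(1+|\tilde y(s)|^2)$. Hence \eqref{eq-quasi} gives
\[
2N\langle h,\tilde y_i\rangle_s-(N-1)\|h\|_s^2=\sum_{j\neq i}\big(\|y_i-y_j\|_s^2-\|z-y_j\|_s^2\big)\leq C(1+\eps|\tilde y(s)|^2).
\]
Both $|h(t)|$ and $|\tilde y_i(t)-\tilde y_i(s)|$ are at most $V_1(t-s)$. It follows that
\begin{equation}\label{eq-push}
\tilde y_i(s)\langle h,1\rangle_s\leq C(1+\eps|\tilde y(s)|^2).
\end{equation}
Define the forward average $Y_i(s)=\alpha\langle y_i+\dot y_i/\kappa,1\rangle_s$. By \eqref{eq-limits}, $|Y-y|\leq C$ and $|\dot Y|\leq C$. Since $h(s)=\dot h(s)=0$, integration by parts gives
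\[
\dot Y_i(s)=\alpha\langle\dot y_i+\ddot y_i/\kappa,1\rangle_s=-v_0\varsigma+\alpha^2(1+\alpha/\kappa)\langle h,1\rangle_s .
\]
Multiply by $\tilde y_i(s)$, use \eqref{eq-push} and sum over $i$. Replacing $\tilde y$ by $\tilde Y$ changes only the constant, so
\[
\frac12\frac{\mathrm d}{\mathrm ds}|\tilde Y|^2=\tilde Y\cdot\dot Y\leq-v_0|\tilde Y|+C_1(1+\eps|\tilde Y|^2).
\]
Put $R_1=4C_1/v_0$. Then $|\tilde Y|$ decreases at rate at least $v_0/2$ whenever $|\tilde Y|\geq R_1$ and $\eps|\tilde Y|\leq1/R_1$. If $\eps(|\tilde Y(0)|+R_1)<1/R_1$, we conclude that
\[
|\tilde Y(t)|\leq\max\{R_1,\ |\tilde Y(0)|-v_0t/2\}.
\]
Since $|\tilde Y-\tilde y|\leq C$, the theorem follows for large $R$.
\end{proof}

\section{Counterexamples}\label{sec-ex}

We identify $\Rr^3$ with $\mathbb C\times\Rr$. All paths in this section are horizontal circles flown at constant nominal speed. At equal virtual times the UAVs are a positive distance apart, as \cite{Source} requires.

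\subsection{Fading above the Threshold}

\begin{theorem}\label{thm-frozen}
Let $n=\lfloor N/2\rfloor$ and $\frac{N}{2n}\eps^*<\eps<1$. For every $\Delta_0>0$ there are a mission with fading at most $\eps$ and a constant profile $y$ with $\Delta(t)\equiv\Delta_0$ that is an equilibrium of both versions of Problem~\ref{prob-1}.
\end{theorem}

\begin{proof}
\emph{Step 1: the mission.} Put $\theta=1-\eps$, $\iota=N-2n\in\{0,1\}$ and $\Gamma=cn\eps/N$. The hypothesis says that
\begin{equation}\label{eq-Gamma}
\Gamma>\frac{c^2}{4A^2}.
\end{equation}
Let $\ell>0$ be small. There are $n$ \emph{leaders} and $n$ \emph{trailers}. For $k=1,\dots,n$, the $k$th leader and the $k$th trailer have the paths
\[
\gamma\mapsto\Big(\tfrac12e^{\ii\sqrt\ell(\gamma-1)},\,k\ell\Big)\qquad\text{and}\qquad
\gamma\mapsto\Big(-\tfrac12e^{\ii\sqrt\ell\gamma},\,k\ell\Big).
\]
If $\iota=1$, the remaining UAV has the path $(\frac14e^{\ii\sqrt\ell\gamma},0)$. Choose a link function with $p_1=\sqrt{1-\ell^2}$ and $\phi=\theta$ on $[1,2]$. For small $\ell$, all distances are below $2$, so the fading is at most $\eps$. Also, all links of the remaining UAV always have quality $1$.

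If leader $k$ is ahead of trailer $k'$ by $g$ in virtual time, their squared distance is
\begin{equation}\label{eq-dist}
1-S(g)+(k-k')^2\ell^2,\qquad S(g)=\sin^2\big(\sqrt\ell\,(g-1)/2\big).
\end{equation}
Let $a(g)$ be their link quality when $k=k'$. Then $a(1)=\theta$, and $a(g)=1$ if $S(g)\geq\ell^2$.

\emph{Step 2: the profile.} Put $\chi=(n-1)\theta+\iota/2$ and $W(g)=(a(g)+\chi)g^2$. Fix $h_0\in(0,1/2)$, independent of $\ell$, such that
\[
ch_0\leq\Gamma/2,\qquad (1+\chi)(1-2h_0)^2>\theta+\chi .
\]
Let $D$ minimize $W$ on $[1-2h_0,1+2h_0]$. From $W(D)\leq W(1)=\theta+\chi$ we get $a(D)<1$, and hence $S(D)<\ell^2$. Therefore $D\to1$ as $\ell\to0$. The same inequality then gives $a(D)\to\theta$. By \eqref{eq-dist}, at $g=D$ every leader--trailer link with $k\neq k'$ has quality exactly $\theta$.

Let $y_i\equiv D$ for the leaders, $y_i\equiv0$ for the trailers, and $y_i\equiv D/2$ for the remaining UAV. The remaining UAV has perfect links and rests at the mean of the other offsets, so it plays a best response.

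Suppose that a leader deviates to $D+h$, or a trailer to $-h$. Its cost changes by
\begin{equation}\label{eq-change}
\int_0^\infty e^{-\alpha t}\big(\ddot h^2+b\dot h^2+U(h)\big)\dt ,
\end{equation}
where $U(h)$ is the change in its running coordination penalty. The function $U$ depends on $\ell$ and on the UAV, but not on $t$, and $U(0)=0$. Bound the links with $k\neq k'$ below by $\theta$, and drop the terms within the UAV's own group. This gives
\begin{align*}
\tfrac Nc\,U(h)&\geq\big(a(D+h)+(n-1)\theta\big)(D+h)^2-\big(a(D)+(n-1)\theta\big)D^2+\iota(Dh+h^2)\\
&=W(D+h)-W(D)+\iota h^2/2 .
\end{align*}
Thus, for all small $\ell$ and with $C$ independent of $\ell$,
\begin{equation}\label{eq-U1}
U\geq0\ \text{ on }[-h_0,h_0],\qquad U\geq-C\ \text{ on }\Rr .
\end{equation}
Next let $\ell\to0$, and consider numbers $h_\ell\to h\neq0$. Then $S(D+h_\ell)\sim\ell h^2/4$, which eventually exceeds $n^2\ell^2$. Distances within a group tend to zero. So all links of the deviating UAV eventually have quality $1$, and
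\begin{equation}\label{eq-U2}
U(h_\ell)\to\frac cN\Big(n(1+h)^2-n\theta+(n-1)h^2+\iota(h+h^2)\Big)=c'h^2+ch+\Gamma=:U_\infty(h).
\end{equation}
We set $U_\infty(0)=0$.

\emph{Step 3: no deviation is profitable for small $\ell$.} Suppose otherwise. Then, along a sequence $\ell\to0$, there are $h_\ell\in H_0$ with $h_\ell(0)=\dot h_\ell(0)=0$ that make \eqref{eq-change} negative. By \eqref{eq-U1}, $|h_\ell|$ reaches $h_0$. Extend $h_\ell$ by zero to the left, and translate time so that this first happens at $t=0$. The translation multiplies the integral by a positive number, so
\[
\int_\Rr e^{-\alpha t}\big(\ddot h_\ell^2+b\dot h_\ell^2+U(h_\ell)\big)\dt<0,\qquad U(h_\ell(t))\geq-C\,\mathbf 1_{\{t>0\}} .
\]
Together with \eqref{eq-hardy}, this bounds $h_\ell$, $\dot h_\ell$ and $\ddot h_\ell$ in $L^2(\Rr,e^{-\alpha t}\mathrm dt)$. A subsequence converges weakly and locally uniformly to a function $h$, with $|h(0)|=h_0$ and $|h|\leq h_0$ on $(-\infty,0]$. By \eqref{eq-U1} and \eqref{eq-U2}, $\liminf U(h_\ell(t))\geq U_\infty(h(t))$ for every $t$. Weak lower semicontinuity and Fatou's lemma give
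\[
I:=\int_\Rr e^{-\alpha t}\big(\ddot h^2+b\dot h^2+U_\infty(h)\big)\dt\leq0 .
\]

Let $Z=\{t:h(t)\neq0\}$, a nonempty open set. On $Z\cap(-\infty,0]$ we have $U_\infty(h)\geq\Gamma/2$, so $\int_Ze^{-\alpha t}\dt<\infty$. Outside $Z$, $\dot h=\ddot h=0$ almost everywhere. By the Cauchy--Schwarz inequality, $h,\dot h,\ddot h\in L^1(\Rr,e^{-\alpha t}\mathrm dt)$. Integration by parts and \eqref{eq-square} therefore produce no boundary terms, and
\[
\int_\Rr e^{-\alpha t}Ph\dt=A\int_\Rr e^{-\alpha t}h\dt,\qquad
\int_\Rr e^{-\alpha t}(Ph)^2\dt=\int_\Rr e^{-\alpha t}(\ddot h^2+b\dot h^2+c'h^2)\dt .
\]
Consequently,
\[
I=\int_Ze^{-\alpha t}\Big[\Big(Ph+\frac{c}{2A}\Big)^2+\Gamma-\frac{c^2}{4A^2}\Big]\dt ,
\]
which is positive by \eqref{eq-Gamma}. This is a contradiction. So $y$ is an unconstrained equilibrium for all small $\ell$.

\emph{Step 4: scaling.} Fix such an $\ell$, put $\mu=\Delta_0/D$, and replace each path by $\gamma\mapsto x_{d,i}(\gamma/\mu)$. Link qualities depend only on differences of virtual times. Hence, for any profile $u$, the costs of $\mu u$ in the new mission are $\mu^2$ times those of $u$ in the old one. So $\mu y$ is an unconstrained equilibrium with delay $\Delta_0$. It satisfies \eqref{eq-limits}, so it is also a constrained equilibrium.
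\end{proof}

Let $\eps_c$ be the supremum of those $\eps\in[0,1)$ for which $\Delta(t)\to0$ in every unconstrained equilibrium of Problem~\ref{prob-1}, for every mission with fading at most $\eps$. Lemma~\ref{lem-rho} and Theorems~\ref{thm-stable} and~\ref{thm-frozen} give the following.

\begin{corollary}\label{cor}
For all $N\geq2$, all positive weights and all $\alpha>0$,
\[
\min\Big\{1,\frac{w_1^2}{2w_2w_3}\Big\}\,\eps^*\ \leq\ \eps_c\ \leq\ \frac{N}{2\lfloor N/2\rfloor}\,\eps^* .
\]
If $N$ is even, and either $w_1^2\geq2w_2w_3$ or \eqref{eq-nr} holds, then $\eps_c=\eps^*$. The same statements hold for the constrained game, if convergence is required for all initial delays below some positive bound independent of the mission.
\end{corollary}

\begin{remark}
By \eqref{eq-k}, $A=\alpha^2+O(1)$ as $\alpha\to\infty$, so $\eps^*\sim w_2/(2w_3\alpha^4)$. By \eqref{eq-A}, $\eps^*\to N/(2(N-1))$ as $\alpha\to0$. Thus a large fleet, however patient, cannot tolerate fading much above one half.
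\end{remark}

\begin{remark}
The main simulations in \cite{Source} use six UAVs and equal weights. For these values and $\alpha=1$, we have $A\approx2.274$ and $k_2\approx0.908$. The two sides of \eqref{eq-nr} are about $5.17$ and $3.91$, so $\eps_c=\eps^*\approx0.097$. Links that never fall below $90\%$ quality can therefore sustain a permanent delay.
\end{remark}

\subsection{Arbitrarily Weak Fading}

In Theorem~\ref{thm-frozen} the link function is steep, and other equilibria may converge. The next example works for any link function, and its equilibrium is unique. Two UAVs are scheduled to fly on opposite sides of one circle, and one of them is several laps late.

\begin{theorem}\label{thm-lock}
Let $N=2$, let $\phi$ be any link function, and let $0<\eps<1$. Choose $d_0$ with $\phi(d_0)=1-\eps$, and let $x_{d,1}(\gamma)=-x_{d,2}(\gamma)=(\frac{d_0}2e^{\ii\gamma},0)$. This mission has fading at most $\eps$. There is $C$, depending only on $\alpha$, $V_1$ and $p_1/p_2$, such that the following holds for each of Problems~\ref{prob-1} and~\ref{prob-2}. For every integer $k\geq C/\eps$ there is $D$ with $|D-2\pi k|<\pi$ such that $y\equiv(D,0)$ is the unique constrained equilibrium with $\gamma^0=(D,0)$.
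\end{theorem}

\begin{proof}
With $g=y_1-y_2$, the link quality is $a(g)=\phi(d_0|\cos(g/2)|)\geq1-\eps$. Both UAVs pay the running penalty $U(g)=\frac c2\hat a(g)g^2$, where $\hat a=a$ in Problem~\ref{prob-1} and $\hat a=2a/(1+a)$ in Problem~\ref{prob-2}.

Put $D_0=2\pi k$ and $\ell=p_1/p_2$. In both cases $\hat a(D_0)\leq1-\eps/2$. Since $d_0\leq p_2$, we have $\hat a=1$ on the set
\[
B=\{g:\pi-\ell\leq|g-D_0|\leq\pi\}.
\]
Let $D$ minimize $U$ on $[D_0-\pi,D_0+\pi]$. From $U(D)\leq U(D_0)$ and $g^2\geq D_0^2-2D_0|g-D_0|$ we get, for all $g\in\Rr$,
\begin{equation}\label{eq-barrier}
U(g)-U(D)\geq\frac c2\big(\hat a(g)-\hat a(D_0)\big)D_0^2-cD_0|g-D_0| .
\end{equation}
The first term on the right is nonnegative. If $\eps D_0\geq8\pi$, then $U-U(D)\geq c\eps D_0^2/8$ on $B$. In particular, $D\notin B$.

For any constrained profile, $g(0)=D$ and $|\dot g|\leq V_1$. Define
\[
\mathcal U(g)=\int_0^\infty e^{-\alpha t}\big(U(g(t))-U(D)\big)\dt .
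\]
Suppose that $|g-D_0|$ reaches $\pi$, for the first time at $t_0$. The integrand is nonnegative before $t_0$, and $g\in B$ during $[t_0-\ell/V_1,t_0]$. Using \eqref{eq-barrier} after $t_0$, we find
\[
e^{\alpha t_0}\mathcal U(g)\geq\frac{c\eps D_0^2\ell}{8V_1}-cD_0\Big(\frac\pi\alpha+\frac{V_1}{\alpha^2}\Big)>0,
\]
provided that $\eps k\geq C$ with $C$ large. If $|g-D_0|$ never reaches $\pi$, the integrand is nonnegative throughout. So $\mathcal U(g)\geq0$ in all cases. Equality forces $g(t)$ to be an interior minimizer of $U$ on $[D_0-\pi,D_0+\pi]$ for every $t$, and then $U'(g(t))\equiv0$.

Since $J_i=K_0(y_i)+\mathcal U(g)+U(D)/\alpha$, the constant profile is an equilibrium. Now let $y$ be any equilibrium. UAV 1 may play $y_2+D$, and UAV 2 may play $y_1-D$. Hence
\[
K_0(y_1)+\mathcal U(g)\leq K_0(y_2),\qquad K_0(y_2)+\mathcal U(g)\leq K_0(y_1).
\]
Adding these gives $\mathcal U(g)=0$, so $U'(g(t))\equiv0$. UAV $i$ may also play $y_i-\tau(y_i-y_i(0))$ for $0<\tau<1$. This changes its cost by $-2\tau K_0(y_i)+o(\tau)$. Here dominated convergence applies because $U'$ grows at most quadratically and the strategies grow at most linearly. Thus $K_0(y_i)=0$, and $y$ is constant.
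\end{proof}

By Theorem~\ref{thm-large}, a permanent delay $D>R$ in Problem~\ref{prob-1} requires $\eps(1+D)>1/R$. In this sense the order $1/\eps$ in Theorem~\ref{thm-lock} is optimal.

\subsection{Degree Normalization}

In Problem~\ref{prob-2}, a UAV pays a weighted average of its squared errors. It prefers a strong link to a neighbor whose error is below this average, and a weak link otherwise. The two ends of one link can disagree, and they then play a pursuit game.

\begin{theorem}\label{thm-none}
Let $N\geq3$, let $\phi$ be any link function, and let $0<\eps<1$. There are a mission with link function $\phi$ and fading at most $\eps$, and initial virtual times, for which the constrained version of Problem~\ref{prob-2} has no equilibrium. In fact, there is $\nu>0$ such that in every strategy profile some UAV can lower its cost by at least the fraction $\nu$.
\end{theorem}

\begin{proof}
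Choose $0<r\leq p_1/3$ with $\phi(\sqrt{p_1^2+4r^2})\geq1-\eps$. Let $x_{d,j}(\gamma)=(re^{\ii\gamma},l_j)$, where $l_1=0$, $l_2=p_1$, and $l_3,\dots,l_N$ are distinct points of $[p_1/3,2p_1/3]$. All links have quality $1$, except
\[
a_{12}=a(y_2-y_1),\qquad a(g)=\phi\Big(\sqrt{p_1^2+4r^2\sin^2(g/2)}\Big).
\]
The function
\[
F(g)=\frac1{N-1+a(g)}-\frac1N
\]
is continuous, periodic and nonnegative, and it vanishes exactly on $2\pi\mathbb Z$. Put $X(y)=\int_0^\infty e^{-\alpha t}F(y_2-y_1)\dt$.

Let $\gamma^0=(0,D,2D,\dots,2D)$, where $D$ is a large multiple of $2\pi$. By \eqref{eq-limits}, $K_0(y_i)$ is bounded, and each difference $y_i-y_j$ stays within $V_1t$ of its initial value. Up to errors $O(Dt+t^2)$, the running penalties of UAVs 1 and 2 are therefore $cD^2$ times
\[
\frac{a+4(N-2)}{N-1+a}=1+\frac{3N-7}{N-1+a}\qquad\text{and}\qquad\frac{a+N-2}{N-1+a}=1-\frac1{N-1+a}.
\]
So there are constants $\kappa_1,\kappa_2$ such that, uniformly over all profiles,
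\begin{equation}\label{eq-pursuit}
J_1=cD^2\big(\kappa_1+(3N-7)X\big)+O(D),\qquad J_2=cD^2(\kappa_2-X)+O(D).
\end{equation}
Note that $3N-7\geq2$.

UAV 1 can always make $X=0$ by playing $y_2-D$. For UAV 2, let $h(t)=v_0(t-1+e^{-t})$ and
\[
4X_0=\int_0^\infty e^{-\alpha t}\min_{g\in\Rr}\big(F(g)+F(g+h(t))\big)\dt .
\]
The number $X_0$ does not depend on $D$. It is positive because $h(t)\notin2\pi\mathbb Z$ for almost every $t$. Whatever $y_1$ is, one of the two constrained strategies $y_2\equiv D$ and $y_2=D+h$ gives $X\geq2X_0$.

Consider any profile. If $X\geq X_0$, UAV 1 can lower $X$ by at least $X_0$. Otherwise, UAV 2 can raise $X$ by at least $X_0$. By \eqref{eq-pursuit}, the deviating UAV gains at least $cX_0D^2-O(D)$, while its cost is $O(D^2)$. Taking $D$ large completes the proof.
\end{proof}

By Proposition~\ref{prop-exist}, three is the smallest number of UAVs for which this can happen.

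\section{Conclusion and Future Work}\label{sec-concl}

With distance-dependent links, the convergence conjecture of \cite{Source} holds for the unconstrained Problem~\ref{prob-1} when the fading is below a critical level, and fails above that level. We found the level exactly for even fleets whose parameters satisfy $w_1^2\geq2w_2w_3$ or \eqref{eq-nr}, and within an explicit factor otherwise. Under speed and acceleration limits the same bounds govern small delays, whereas large delays can persist under arbitrarily weak fading. Equilibria always exist under the fixed normalization, but can be absent in the constrained game under degree normalization.

We have not decided the borderline case $\eps=\eps^*$, or the exact critical level when $N$ is odd or $\rho<1$. Theorem~\ref{thm-large} bounds the eventual delay but does not show that it tends to zero. Finally, our results concern the continuous-time game. The MPC scheme of \cite{Source} holds the link qualities fixed during each optimization, which removes the incentive used in our examples, so the examples make no claim about that scheme.

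\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem-rho}]
Put $u=\omega^2$ and $\beta=\alpha^2+\alpha k_2$. Direct expansion and \eqref{eq-k} give
\begin{align*}
F_1:=|q(\ii\omega)+c|^2&=c^2+\big(2bc+\alpha^2(b^2-2c)\big)u+\big((\alpha^2+b)^2+2c\big)u^2+2(\alpha^2+b)u^3+u^4,\\
F_2:=|P(\alpha-\ii\omega)|^2&=A^2+(b+\alpha^2+\beta)u+u^2 .
\end{align*}
The number $\rho$ is the infimum of $(F_1/c^2)/(F_2/A^2)$. By \eqref{eq-A}, $1/A^2\leq2/c$. So if \eqref{eq-nr} holds, $F_1/c^2$ dominates $F_2/A^2$ coefficient by coefficient, and $\rho=1$.

In general, let $\rho_0=\min\{1,b^2/(2c)\}$. By \eqref{eq-A},
\[
\frac{b+\alpha^2+\beta}{A^2}\leq\frac{b+2\beta}{c/2+\beta\sqrt{c/2}}\leq\max\Big\{\frac{2b}c,\ 2\sqrt{\frac2c}\Big\}=\frac{2b}{c\sqrt{\rho_0}} .
\]
Hence $\rho_0F_2/A^2\leq\rho_0+2bu/c+2u^2/c$. With $x=\alpha^2u/c$, it follows that
\[
\frac{F_1}{c^2}-\rho_0\frac{F_2}{A^2}\geq(1-\rho_0)-2(1-\rho_0)x+x^2\geq(1-\rho_0-x)^2\geq0 .
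\]
This proves $\rho\geq\rho_0$.

On $\Sigma$ we have $\operatorname{Re}\zeta\geq0$, while the roots of $\zeta^2+b\zeta+c$ have negative real part. So $1/M$ is holomorphic on $\Sigma$, and it vanishes at infinity. On $\operatorname{Re}\lambda=0$ we have $|M|^2\geq\rho M(0)^2$ by definition. On $\operatorname{Re}\lambda=\alpha/2$, the number $\alpha-\lambda$ is the conjugate of $\lambda$, so $q\geq0$. There \eqref{eq-factor} and $2c'\geq c$ give
\[
|M|^2=\frac{(q+c)^2}{q+c'}\geq\frac{c^2}{c'}>\frac{c^2}{A^2}=M(0)^2 .
\]
The maximum modulus principle for $1/M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-decay}]
For a quasi-equilibrium $y$ and $0\leq\eta\leq\alpha/2$, put
\[
E_\eta(s)=\int_s^\infty e^{-2\eta(t-s)}\big(|\tilde y|^2+|\dot y|^2+|\ddot y|^2\big)\dt .
\]
At the outset we know only that $E_{\alpha/2}$ is finite. Steps 1 and 2 prove (a). Steps 3 and 4 lower $\eta$ to zero in the unconstrained case.

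\emph{Step 1: the discounted estimate.} We show that, in both versions,
\begin{equation}\label{eq-base}
E_{\alpha/2}(s)\leq C|\xi(s)|^2\qquad\text{for all }s\geq0 .
\end{equation}
We may take $s=0$ and $\bar y(0)=0$. Let
\[
m_i=\frac1{N-1}\sum_{j\neq i}y_j=\bar y-\frac{\tilde y_i}{N-1}.
\]
For a small $\tau\in(0,1)$, take the continuation $z_i=(1-\tau)m_i+\tau g_i$. Here $g_i(t)=g_i(0)+\dot g_i(0)(1-e^{-t})$, and its initial data are chosen so that those of $z_i$ and $y_i$ agree. Both $|g_i(0)|$ and $|\dot g_i(0)|$ are at most $2|\xi(0)|/\tau$.

Consider the constrained version. If $|\xi(0)|\leq\tau v_0/2$, then $g_i$ satisfies \eqref{eq-limits}, and so does $z_i$ by convexity. If $|\xi(0)|>\tau v_0/2$, then \eqref{eq-limits} alone gives $E_{\alpha/2}(0)\leq C(1+|\xi(0)|^2)$, which implies \eqref{eq-base}. So in both versions we may assume that $z_i$ is allowed in \eqref{eq-quasi}.

Sum \eqref{eq-quasi} over $i$. By \eqref{eq-var}, the left sides add up to
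\[
L=K_0(y)+2(1-\eps)c\|\tilde y\|_0^2 .
\]
Let $L'$ be the sum of the right sides with each $g_i$ replaced by $0$. The triangle inequality gives $\sqrt L\leq\sqrt{L'}+C|\xi(0)|$. Pointwise,
\[
\sum_i\sum_{j\neq i}\big((1-\tau)m_i-y_j\big)^2=\frac{N(N-2)}{N-1}|\tilde y|^2+(N-1)\tau^2|m|^2 .
\]
Also $|m|^2\leq|y|^2=|\tilde y|^2+N\bar y^2$, and $K_0(m)\leq K_0(y)$. By \eqref{eq-hardy}, $N\|\bar y\|_0^2\leq4K_0(y)/(\alpha^2b)$. Therefore
\[
L'\leq\Big((1-\tau)^2+\frac{4c\tau^2}{\alpha^2b}\Big)K_0(y)+\Big(\frac{N-2}{N-1}+\tau^2\Big)c\|\tilde y\|_0^2 .
\]
By \eqref{eq-A} and $\eps<\eps^*$, we have $2(1-\eps)>(N-2)/(N-1)$. So we can fix $\tau$ small enough that $L'\leq\vartheta L$ for some $\vartheta<1$ independent of $y$. Then $L\leq C|\xi(0)|^2$, which proves \eqref{eq-base}.

\emph{Step 2: from an integral bound to decay.} Suppose that, for some $\eta\in[0,\alpha/2]$,
\begin{equation}\label{eq-int}
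E_\eta(s)\leq C_0|\xi(s)|^2\qquad\text{for all }s\geq0 .
\end{equation}
The function $f(s)=e^{-2\eta s}E_\eta(s)$ satisfies $\dot f\leq-e^{-2\eta s}|\xi|^2\leq-f/C_0$ almost everywhere. Thus $f(s)\leq C_0e^{-s/C_0}|\xi(0)|^2$. Summing over unit intervals shows that
\begin{equation}\label{eq-gain}
E_{\eta'}(0)<\infty\qquad\text{for }\eta'=\max\{0,\ \eta-1/(4C_0)\}.
\end{equation}
The function $e^{-2\eta t}|\xi|^2$ is integrable, and its derivative is at most $(\alpha+2)|\dot f|$ in absolute value. Hence it is at most $(\alpha+2)f$, which gives
\begin{equation}\label{eq-point}
|\xi(s)|^2\leq(\alpha+2)C_0\,e^{(2\eta-1/C_0)s}|\xi(0)|^2 .
\end{equation}
With $\eta=\alpha/2$, \eqref{eq-base} and \eqref{eq-point} prove (a).

\emph{Step 3: the best-response residual.} From now on $y$ is an unconstrained quasi-equilibrium. Let $G$ solve $PG=0$ with $G(0)=0$ and $\dot G(0)=1$. Since $P$ is Hurwitz, $G$ and $\dot G$ decay exponentially. Define
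\[
(Tg)(t)=\int_0^\infty e^{-\alpha\tau}G(\tau)g(t+\tau)\dd\tau,\qquad r_i=Py_i-c'Tm_i .
\]
By Young's inequality, $T$ is bounded for each norm $\|\cdot\|_s$.

Fix $i$ and $s$, and let $h(t)=-\int_s^tG(t-\tau)r_i(\tau)\dd\tau$. Then $h\in H_s$, $h(s)=\dot h(s)=0$ and $Ph=-r_i$. Fubini's theorem gives $\langle h,m_i\rangle_s=-\langle r_i,Tm_i\rangle_s$. Let $\mathcal R(z)$ denote the right side of \eqref{eq-quasi}. By \eqref{eq-square}, on the set of continuations,
\[
\mathcal R(z)=\|Pz\|_s^2-2c'\langle z,m_i\rangle_s+\text{const}.
\]
It follows that
\[
\mathcal R(y_i+h)-\mathcal R(y_i)=\|r_i\|_s^2-2\langle r_i,Py_i-c'Tm_i\rangle_s=-\|r_i\|_s^2 .
\]
So \eqref{eq-quasi} with $z=y_i+h$ reads $\|r_i\|_s^2\leq\eps\frac cN\sum_j\|y_i-y_j\|_s^2$. Summing over $i$ and using \eqref{eq-var}, we obtain $\|r\|_s^2\leq2c\eps\|\tilde y\|_s^2$ for every $s\geq0$.

Now fix $\eta\in[0,\alpha/2]$ and $s\geq0$, and write $[g]^2=\int_s^\infty e^{-2\eta(t-s)}|g|^2\dt$. By Tonelli's theorem,
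\[
[g]^2=\|g\|_s^2+(\alpha-2\eta)\int_s^\infty e^{-2\eta(\tau-s)}\|g\|_\tau^2\dd\tau .
\]
The coefficients are nonnegative, so
\begin{equation}\label{eq-res}
[r]^2\leq2c\eps\,[\tilde y]^2 .
\end{equation}

\emph{Step 4: the small-gain estimate.} We claim that \eqref{eq-int} holds, with $C_0$ independent of $\eta$ and $y$, for every $\eta\in[0,\alpha/2]$ such that $E_\eta(0)<\infty$.

Put $v=\dot{\bar y}$. Since $c'm_i=c'\bar y-\frac cN\tilde y_i$ and $c'T1=c'/A=k_1$, the residual splits as
\begin{equation}\label{eq-split}
\tilde r=P\tilde y+\frac cNT\tilde y,\qquad
\bar r(t)=\dot v(t)+k_2v(t)-c'\int_0^\infty G_1(\tau)v(t+\tau)\dd\tau ,
\end{equation}
where $G_1(\tau)=\int_\tau^\infty e^{-\alpha t}G(t)\dt$. Both integral kernels are bounded by $Ce^{-\alpha\tau}$.

For $\lambda\in\Sigma$ we have $Te^{\lambda t}=e^{\lambda t}/P(\alpha-\lambda)$. By \eqref{eq-factor}, the maps $\tilde y\mapsto\tilde r$ and $v\mapsto\bar r$ therefore have the symbols
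\[
M(\lambda)\qquad\text{and}\qquad M_0(\lambda)=\frac{q(\lambda)}{\lambda P(\alpha-\lambda)}=\frac{(\alpha-\lambda)(\zeta+b)}{P(\alpha-\lambda)} .
\]
Neither has a zero or a pole in $\Sigma$. Comparing degrees gives
\begin{equation}\label{eq-ell}
|M(\lambda)|\geq(1+|\lambda|^2)/C,\qquad|M_0(\lambda)|\geq(1+|\lambda|)/C\qquad\text{on }\Sigma .
\end{equation}

Extend $\tilde y$ from $[s,\infty)$ to a $C^1$ function on $\Rr$ that is cubic on $[s-1,s]$ and zero before $s-1$. Extend $v$ continuously, affinely on $[s-1,s]$ and by zero before. On $[s-1,s]$ these extensions and their derivatives are bounded by $C|\xi(s)|$.

Apply the operators in \eqref{eq-split} to the extensions. The operators use only present and future values, so on $[s,\infty)$ the results are $\tilde r$ and $\bar r$. For $t<s$, by the Cauchy--Schwarz inequality and \eqref{eq-base}, the results are bounded by
\[
Ce^{-\alpha(s-t)}\big(|\xi(s)|+\|\tilde y\|_s+\|v\|_s\big)\leq C'e^{-\alpha(s-t)}|\xi(s)| .
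\]
Since $\eta\leq\alpha/2$, their norms in $L^2((-\infty,s),e^{-2\eta(t-s)}\mathrm dt)$ are at most $C|\xi(s)|$, uniformly in $\eta$.

Because $E_\eta(0)<\infty$, the extensions of $\tilde y$ and $v$, multiplied by $e^{-\eta(t-s)}$, lie in $H^2(\Rr)$ and $H^1(\Rr)$, respectively. We may thus apply Plancherel's theorem on the line $\operatorname{Re}\lambda=\eta$. With Lemma~\ref{lem-rho} and \eqref{eq-res}, it yields
\[
\sqrt{2c\rho\eps^*}\,[\tilde y]\leq[\tilde r]+C|\xi(s)|\leq\sqrt{2c\eps}\,[\tilde y]+C|\xi(s)| .
\]
As $\eps<\rho\eps^*$ and $[\tilde y]<\infty$, we obtain $[\tilde y]\leq C|\xi(s)|$. By \eqref{eq-res}, also $[r]\leq C|\xi(s)|$. A second use of Plancherel's theorem, now with \eqref{eq-ell}, gives
\[
[\dot{\tilde y}]+[\ddot{\tilde y}]+[v]+[\dot v]\leq C\big([r]+|\xi(s)|\big)\leq C'|\xi(s)| .
\]
This proves the claim.

Start from $\eta=\alpha/2$, and apply the claim and \eqref{eq-gain} in turn. Since $C_0$ is fixed, we reach $\eta=0$ after finitely many steps. Then \eqref{eq-point} with $\eta=0$ proves (b).
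\end{proof}

\end{document}
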